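\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\Links}{\mathcal{E}}

\begin{document}
\title{Determining the Domain-Size Inconsistency of Three-Variable Markov Logic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Domain-Size Inconsistency of Markov Logic Networks}
\institute{}
\maketitle

\begin{abstract}
A Markov Logic Network (MLN) gives two distributions on the worlds over $n$ constants: its own, and the marginal of its distribution over $n+m$ constants. Chen, Weitk\"amper and Malhotra bounded the KL divergence between them by the ranges of the MLN's weight functions, which they informally call the parameter variance. We determine the divergence itself, up to $o(n^2)$. For every MLN with fixed weights and at most three variables per formula, it equals $\frac{m}{n+m}\binom n2\tau+o(n^2)$, uniformly in $m$. Here $\tau$ is the average log-weight that a triple loses when one of its elements is replaced by a twin of another. The coefficient $\tau$ tends to zero exactly when the true, probabilistic variance of the three-variable weight function does. For formulas with any number of variables over unary and binary predicates, vanishing variance remains necessary for a divergence of order $o(n^2)$. As consequences, soft transitivity causes no divergence of order $n^2$ at any positive weight, and shrinking the three-variable weights always reduces the quadratic term, whereas shrinking all weights together can create one.
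\end{abstract}

\section{Introduction}

Relational models are usually learned on a small part of a population and then applied to the whole. For Markov Logic Networks (MLNs) \cite{RD} this is problematic, because the distribution that an MLN defines on $n$ constants is rarely the marginal of the one it defines on $n+m$ constants \cite{JS18,SR}. Chen, Weitk\"amper and Malhotra \cite{CWM} measured this inconsistency by the KL divergence $D(n,m)$ between the two distributions. They proved that $D(n,m)\le\log\Delta$, where $\Delta$ is computed from the largest and smallest weights that the MLN can give to a tuple. They call this spread the parameter variance, noting that the word is meant colloquially, and use the bound to justify regularization.

An upper bound cannot show that any particular MLN is inconsistent, or that lowering the bound lowers the divergence. So \emph{how large is the divergence, and is it governed by a variance in the literal sense?} The question is most pressing for formulas with three variables. This is the first fragment that expresses transitivity, and it has no general closed form for the partition function. For this fragment $\log\Delta$ has order $nm(n+m)$, which is unbounded in $m$.

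In this paper, we answer the question for all three-variable MLNs. Take a random triple from a world and replace one of its elements by a twin of another. We call the average loss of log-weight the \emph{twin gap} $\tau$. Theorem~\ref{th:main} states that
\[
D(n,m)=\frac{m}{n+m}\binom n2\,\tau+o(n^2)
\]
uniformly in $m$, where $\tau$ is evaluated under the MLN on the larger domain. No assumption is made on the size or sign of the weights, or on the uniqueness of a limiting distribution. The proof gives a variational formula for the $n^2$ term of the log-partition function. Theorem~\ref{th:variance} shows that $\tau$ tends to zero if and only if the variance of the log-weight of a triple does. Theorem~\ref{th:general} extends the necessity of vanishing variance to any number of variables. Finally, we work out examples in which the divergence and the range of the weights behave very differently.

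\section{Related work}

Shalizi and Rinaldo \cite{SR} characterized the exponential families that are exactly consistent under sampling. Jaeger and Schulte \cite{JS18,JS20} studied this property, projectivity, for relational models, and Malhotra and Serafini \cite{MS} characterized it for two-variable MLNs. These works concern the case $D=0$. To our knowledge, the bound of \cite{CWM} is the only general estimate of $D$ for MLNs that are not projective.

A second line of work studies limits of query probabilities, with and without rescaled weights \cite{Mittal,Poole,Weit}. Koponen \cite{Kop} describes the asymptotics of quantifier-free MLNs over one unary predicate. Tousinejad and Koponen treat a class of two-variable MLNs on coloured digraphs \cite{TK1}, and random graphs with soft clique constraints \cite{TK2}. For exponential random graphs, Chatterjee and Diaconis \cite{CD} found the log-partition function up to $o(n^2)$ under a scaling in which three-vertex statistics have weights of order $1/n$. Yin et al.\ \cite{YRF} studied extreme parameter values in that setting. With fixed weights the log-partition function has order $n^3$, and $D$ is decided by the next term. This term contains the twin gap, which does not occur in the formula of \cite{CD}. A classical instance of such a correction is Goodman's theorem \cite{Goodman}: the least number of monochromatic triangles in a two-colouring of $K_n$ is $\frac14\binom n3-\frac14\binom n2+O(n)$.

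Our proofs use several known ideas. Blowing up a finite structure is standard in extremal combinatorics, and Ku\v{z}elka et al.\ \cite{Kuz} showed that it changes relational marginals by $O(1/n)$. Jaeger and Schulte \cite{JS20} observed that projective models give positive probability to twins. Our construction of worlds with high weight is a form of stratified sampling, in the spirit of \cite{MBC}, and our use of random subsets in Proposition~\ref{prop:var} follows a method from hypergraph discrepancy \cite{BS}. The new point is that, for three variables, the $1/n$ correction given by a blow-up can always be attained, at a negligible cost in entropy.

\section{Background}

\subsection{Basic Definitions}

Our notation follows \cite{CWM}. We write $[n]=\{1,\dots,n\}$, and $\langle n\rangle^k$ for the increasing $k$-tuples over $[n]$. Logarithms are natural, and $H$ is Shannon entropy. We use two standard inequalities.

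\emph{Shearer's inequality} \cite{CGFS}. Let $X$ be a finite-valued random vector. If a random set $S$ of coordinates contains each coordinate with probability at least $p$, then the average over $S$ of $H(X_S)$ is at least $pH(X)$.

\emph{Hypercontractivity} \cite[Theorem~9.22]{OD}. A polynomial $F$ of degree at most $3$ in independent uniform signs satisfies $\|F\|_2\le e^3\|F\|_1$.

\subsection{Worlds and Links}

We fix finitely many predicates of arity one or two. Remark~\ref{rem:arity} removes the restriction on arity for three-variable MLNs. A \emph{world} on $[n]$ assigns a truth value to every ground atom, and $\Omega^{(n)}$ is the set of these worlds. For a tuple $\mathbf c$ of $k$ distinct constants, $\omega\dn\mathbf c\in\Omega^{(k)}$ is the restriction of $\omega$ to $\mathbf c$, with $c_i$ renamed to $i$.

The \emph{type} of $i$ consists of the truth values of the atoms that mention only $i$. For $i\ne j$, the \emph{link} $\omega_{ij}$ consists of the truth values of $R(i,j)$ and $R(j,i)$ for all binary $R$. We denote the finite set of possible links by $\Links$. The link $\omega_{ji}$ is the \emph{reverse} of $\omega_{ij}$.

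\subsection{Projective Families}

A distribution $\mu$ on $\Omega^{(n)}$ is \emph{exchangeable} if it is invariant under permutations of $[n]$. Its marginal on $\Omega^{(l)}$ is written $\mu\dn[l]$. A \emph{projective family} is a sequence $Q=(Q^{(n)})$ of exchangeable distributions with $Q^{(n)}\dn[l]=Q^{(l)}$ for $l\le n$. Exchangeable distributions $\mu_j$ on domains whose sizes tend to infinity \emph{converge} to $Q$ if $\mu_j\dn[l]\to Q^{(l)}$ for every $l$. By a diagonal argument, every such sequence has a subsequence converging to a projective family. Likewise, the set of projective families is compact.

We use the Aldous--Hoover theorem \cite[Theorem~7.22]{Kal}, in the relational form of \cite{JS20}. For every projective family $Q$ there are measurable functions $f_1,f_2$ with the following property. Let $U_\emptyset$, $U_i$ and $U_{ij}=U_{ji}$ be independent and uniform on $[0,1]$. Let $X$ be the random world on $\mathbb N$ in which
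\begin{equation}\label{eq:AH}
i\text{ has type }f_1(U_\emptyset,U_i),\qquad X_{ij}=f_2(U_\emptyset,U_i,U_j,U_{ij}).
\end{equation}
Then $X\dn[n]$ has law $Q^{(n)}$ for all $n$. Exchanging the two middle arguments of $f_2$ reverses its value. We fix one such representation for each $Q$.

Throughout, $L$ is a power of two. We cut $[0,1]$ into $L$ intervals of equal length, called \emph{cells}, and write $\hat U\in[L]$ for the cell containing $U$.

For $\mu$ on $\Omega^{(n)}$, let $s(\mu)=H(\mu)/\binom n2$ be the entropy per pair. The next lemma is well known for graphs, see \cite{Janson}. We prove it in the appendix.

\begin{lemma}\label{lem:entropy}
If $\mu$ is exchangeable on $\Omega^{(n)}$ and $2\le l\le n$, then $s(\mu)\le s(\mu\dn[l])$. For every projective family $Q$,
\[
s(Q):=\lim_{n\to\infty}s(Q^{(n)})=H(X_{12}\mid U_\emptyset,U_1,U_2).
\]
If $\mu_j\to Q$, then $\limsup_j s(\mu_j)\le s(Q)$.
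\end{lemma}

\section{Inconsistency in Markov Logic}

An MLN $\Phi$ is a finite set of quantifier-free formulas without constants or function symbols, each with a real weight that does not depend on the domain. As in \cite{CWM}, we assume w.l.o.g.\ that different variables of a formula are grounded by different constants. We allow \emph{dummy} variables, which occur only in a tautological conjunct. Let $d$ be the largest number of variables in a formula.

For $\eta\in\Omega^{(k)}$, let $h_k(\eta)$ be the total weight of the true groundings in $\eta$ of the formulas with exactly $k$ variables. Thus $h_k=\log w_k$, where $w_k$ is the $k$-weight function of \cite{CWM}, and $h_k=0$ for $k>d$. The function $h_k$ is invariant under isomorphism, and every invariant function arises from some set of formulas. The MLN defines
\[
P^{(n)}(\omega)=\frac{w(\omega)}{Z(n)},\qquad
\log w(\omega)=\sum_{k\in[d]}\ \sum_{\mathbf c\in\langle n\rangle^k}h_k(\omega\dn\mathbf c),
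\]
where $Z(n)$ is the partition function. Every distribution $\mu$ on $\Omega^{(n)}$ satisfies
\begin{equation}\label{eq:gibbs}
0\le\KL(\mu\,\|\,P^{(n)})=\log Z(n)-\E_\mu\log w-H(\mu).
\end{equation}
We study
\[
D(n,m)=\KL\bigl(P^{(n+m)}\dn[n]\,\big\|\,P^{(n)}\bigr).
\]
Writing $B_k=\max h_k-\min h_k$, the bound of \cite[Theorem~2]{CWM} reads
\begin{equation}\label{eq:CWM}
D(n,m)\le\log\Delta=\sum_{k\in[d]}B_k\left(\binom{n+m}k-\binom nk-\binom mk\right).
\end{equation}

We abbreviate $B=B_3$. For an exchangeable distribution or a projective family $\mu$, let $t_k(\mu)$ and $\sigma_k^2(\mu)$ be the mean and the variance of $h_k(\omega\dn[k])$ under $\mu$. On a domain of size $n\ge d$ we then have $\E_\mu\log w=\sum_k\binom nk t_k(\mu)$. For a single world, $t_3(\omega)$ denotes the average of $h_3$ over its triples.

\begin{definition}[twin gap]
For $\rho\in\Omega^{(2)}$ and $e\in\Links$, let $\rho^e\in\Omega^{(3)}$ be the world with $\rho^e\dn(1,3)=\rho^e\dn(2,3)=\rho$ and $(\rho^e)_{12}=e$. For $\omega\in\Omega^{(n)}$ with $n\ge3$, define
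\[
\theta(\omega)=\frac1n\sum_{v\in[n]}\ \max_{e\in\Links}\ \frac1{n-1}\sum_{u\ne v}h_3\bigl((\omega\dn(v,u))^e\bigr),
\qquad \tau(\omega)=t_3(\omega)-\theta(\omega).
\]
For a distribution $\mu$ on $\Omega^{(n)}$, let $\tau(\mu)=\E_\mu\tau(\omega)$.
\end{definition}

In words, we give $v$ a twin that relates to all other constants as $v$ does, and we link the two in the best way. Then $\theta$ is the average log-weight of a triple containing both twins. Note that $|\tau|\le B$. Reversing $e$ gives a world isomorphic to $\rho^e$, so the direction of the link between twins is irrelevant.

\begin{remark}\label{rem:arity}
For $d\le3$, predicates of higher arity can be eliminated. Atoms with four or more distinct constants are independent fair coins. An atom with exactly three distinct constants occurs only in the factor $w_3$ of that triple. Summing such atoms out gives a new invariant function $w_3$. Their conditional law given the other atoms does not depend on the domain size, so $D$ is unchanged, by the chain rule. The remaining atoms mention at most two constants and can be renamed as unary or binary atoms. Our results for $d\le3$ then apply with the new $w_3$.
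\end{remark}

\section{Twins Across Domain Sizes}

In this section, we show that the twin gap measures the advantage of a finite world over a projective family. Proposition~\ref{prop:blowup} bounds this advantage, Proposition~\ref{prop:round} attains it, and Proposition~\ref{prop:var} relates it to the variance. We first extend $\tau$ to projective families.

\begin{lemma}\label{lem:cont}
For every projective family $Q$, the limit $\tau(Q)=\lim_n\tau(Q^{(n)})$ exists, and
\begin{equation}\label{eq:tauQ}
\tau(Q)=t_3(Q)-\E\max_{e\in\Links}\E\bigl[h_3\bigl((X\dn(1,3))^e\bigr)\,\big|\,U_\emptyset,U_1\bigr].
\end{equation}
If $\mu_j\to Q$, then $\tau(\mu_j)\to\tau(Q)$.
\end{lemma}

\begin{proof}
Under an exchangeable distribution, the mean of $\theta$ is the mean of its term for $v=1$. Given $U_\emptyset$ and $U_1$, the worlds $X\dn(1,u)$ with $u\ge2$ are iid. The law of large numbers gives \eqref{eq:tauQ}.

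Let $\mu$ be exchangeable on $\Omega^{(n)}$ and let $3\le l\le n$. Passing to $\mu\dn[l]$ preserves $t_3$. In $\theta$ it replaces the average over all $u\ne1$ by the average over a uniform sample of $l-1$ of them, drawn without replacement. For each $e$, the expected absolute error is at most $B/\sqrt{l-1}$. Hence
\[
|\tau(\mu)-\tau(\mu\dn[l])|\le|\Links|B/\sqrt{l-1}.
\]
Apply this to $\mu_j$, let $j\to\infty$, and then let $l\to\infty$.
\qed
\end{proof}

Let $\alpha$ be the maximum of $t_3(Q)$ over all projective families. It exists by compactness. We call $Q$ \emph{optimal} if $t_3(Q)=\alpha$.

\begin{proposition}\label{prop:blowup}
Every $\omega\in\Omega^{(n)}$ with $n\ge3$ satisfies
\[
\frac{n-2}3\bigl(t_3(\omega)-\alpha\bigr)\le\tau(\omega)+\frac{4B}n .
\]
\end{proposition}

\begin{proof}
Let $e_v$ attain the maximum for $v$ in the definition of $\theta(\omega)$. We define a projective family $Q$ by blowing up $\omega$. Each $i\in\mathbb N$ independently draws a uniform $v_i\in[n]$ and a uniform rank in $[0,1]$, and receives the type of $v_i$. If $v_i\ne v_j$, the link from $i$ to $j$ is $\omega_{v_iv_j}$. If $v_i=v_j=v$, the link from the element of lower rank to the other is $e_v$.

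Given that $v_1,v_2,v_3$ are distinct, $h_3$ has mean $t_3(\omega)$. Exactly two of them agree with probability $3(n-1)/n^2$, and then $h_3$ has mean $\theta(\omega)$. All three agree with probability $1/n^2$. Therefore
\[
\alpha\ge t_3(Q)\ge t_3(\omega)-\frac{3(n-1)}{n^2}\tau(\omega)-\frac B{n^2}.
\]
Multiply by $(n-2)/3$ and use $|\tau(\omega)|\le B$.
\qed
\end{proof}

For the opposite direction we need approximate twins, whose latent variables lie in the same cells. Define
\[
\tilde\tau_L(Q)=t_3(Q)-\E\bigl[h_3(X\dn[3])\,\big|\,\hat U_1=\hat U_2,\ \hat U_{13}=\hat U_{23}\bigr].
\]

\begin{lemma}\label{lem:approx}
Every projective family satisfies $\liminf_{L\to\infty}\tilde\tau_L(Q)\ge\tau(Q)$. If $\sigma_3(Q)=0$, then $\tilde\tau_L(Q)=0$ for all $L$.
\end{lemma}

\begin{proof}
The second claim holds because we condition on an event of positive probability. For the first, we work under the conditional law. The vector $(U_\emptyset,U_1,U_3,U_{13})$ is still uniform. Given $\mathcal G_L=(U_\emptyset,U_3,\hat U_1,\hat U_{13})$, the worlds $X\dn(1,3)$ and $X\dn(2,3)$ are iid. They therefore agree with probability
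\[
\E\sum_{\rho\in\Omega^{(2)}}\Pr\bigl(X\dn(1,3)=\rho\mid\mathcal G_L\bigr)^2,
\]
which tends to $1$ by martingale convergence. When they agree, $X\dn[3]=(X\dn(1,3))^e$ with $e=X_{12}$. This link is a function of $(U_\emptyset,U_1,U_2,U_{12})$, which is independent of $(U_3,U_{13})$. Hence the mean of $h_3\bigl((X\dn(1,3))^{X_{12}}\bigr)$ is at most the expected maximum in \eqref{eq:tauQ}.
\qed
\end{proof}

Let $J$ be a multiple of $L$. A $J\times J$ array with entries in $[L]$ is \emph{balanced} if every value occurs $J/L$ times in each row and in each column.

\begin{lemma}\label{lem:arrays}
There are at least $L^{J^2}(J+1)^{-2JL^2}$ balanced arrays.
\end{lemma}

\begin{proof}
Put $I=J/L$ and read the entries modulo $L$. Classify the $I\times I$ arrays by the number of times each value occurs in each row and in each column. There are at most $(J+1)^{2IL}=(J+1)^{2J}$ classes, so some class has at least $L^{I^2}(J+1)^{-2J}$ members. Choose members $A_{pq}$ of this class for $p,q\in[L]$. Form the $J\times J$ array whose block $(p,q)$ is $A_{pq}$ with $p+q$ added to every entry. The histogram of any row or column is the sum of all $L$ cyclic shifts of one histogram, so the array is balanced. Different choices give different arrays.
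\qed
\end{proof}

The next proposition is the main step. It holds for every $d$, which we will need for Theorem~\ref{th:general}.

\begin{proposition}\label{prop:round}
Let $Q$ be a projective family with $\sigma_k(Q)=0$ for all $k\ge4$. Then, for every $L$,
\[
\liminf_{n\to\infty}\ \binom n2^{-1}\KL(Q^{(n)}\,\|\,P^{(n)})\ \ge\ \tilde\tau_L(Q).
\]
\end{proposition}

\begin{proof}
We construct a random world $Y$ whose entropy is almost that of $Q^{(n)}$ and whose expected log-weight exceeds that of $Q^{(n)}$ by about $\binom n2\tilde\tau_L(Q)$. Fix a multiple $J$ of $L$ and put $g=JL$. Implied constants may depend on $g$ and $\Phi$. Split $[n]$ into $\lfloor n/g\rfloor$ \emph{full groups} of size $g$ and fewer than $g$ groups of size one. We draw latent variables $V_\emptyset,V_i,V_{ij}$ as follows.
\begin{enumerate}
\item Independently in each full group, assign a cell to each $V_i$, uniformly at random subject to every cell being used $J$ times. The $J$ elements of a group that share a cell form a \emph{class}.
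\item For any two classes in different full groups, independently draw a uniformly random balanced array, with rows indexed by one class and columns by the other. Its entry $(i,j)$ is the cell assigned to $V_{ij}$.
\item Draw all variables independently: uniformly in the assigned cell if there is one, and uniformly in $[0,1]$ otherwise.
\end{enumerate}
Let $Y\in\Omega^{(n)}$ be given by \eqref{eq:AH}, with $V$ in place of $U$.

\smallskip\noindent\emph{Weight.}
The law of $V$ has a density, so $Y$ lies almost surely in the support of $Q^{(n)}$. Hence, for $k\ge4$, all $k$-tuples of $Y$ have log-weight $t_k(Q)$. Each entry of a random balanced array is uniform, by symmetry among the values. So if two or three elements lie in pairwise different groups, their latent variables are independent and uniform, and they induce the same law as under $Q$. This covers all but $O(n)$ pairs. It also covers all but $O(n)$ triples, apart from those with two elements in a full group $G$ and a third element $u$ in another full group.

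Fix such $G$ and $u$. By construction, the label $(\hat V_v,\hat V_{vu})$ takes every value in $[L]^2$ exactly $g/L^2$ times as $v$ runs through $G$. Let $\bar h_z(x,y)$ be the mean of $h_3(X\dn[3])$ given $(\hat U_1,\hat U_{13})=x$, $(\hat U_2,\hat U_{23})=y$ and $\hat U_3=z$. Given the assigned cells, with $z=\hat V_u$, the sum of $h_3(Y\dn(v,v',u))$ over the two-element subsets $\{v,v'\}$ of $G$ has mean
\[
\frac12\Bigl(\frac{g^2}{L^4}\sum_{x,y\in[L]^2}\bar h_z(x,y)-\frac g{L^2}\sum_{x\in[L]^2}\bar h_z(x,x)\Bigr).
\]
Since $z$ is uniform, the unconditional mean is
\[
\frac12\Bigl(g^2t_3(Q)-g\bigl(t_3(Q)-\tilde\tau_L(Q)\bigr)\Bigr)=\binom g2t_3(Q)+\frac g2\,\tilde\tau_L(Q).
\]
There are $n^2/g+O(n)$ choices of $(G,u)$. Therefore
\begin{equation}\label{eq:gain}
\E\log w(Y)=\E_{Q^{(n)}}\log w+\binom n2\tilde\tau_L(Q)+O(n).
\end{equation}

\smallskip\noindent\emph{Entropy.}
Condition on $\mathcal V=(V_\emptyset,V_1,\dots,V_n)$. This fixes the types and the classes, and each single $V_{ij}$ is still uniform. There are at most $n^2/(2J^2)$ arrays. By Lemma~\ref{lem:arrays}, the KL divergence of the joint law of the $V_{ij}$ from the product of its marginals is at most
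\[
\frac{n^2}{2J^2}\cdot2JL^2\log(J+1)=\varepsilon_Jn^2,\qquad\text{where }\varepsilon_J=\frac{L^2\log(J+1)}J.
\]
Given $\mathcal V$, each link $Y_{ij}$ is a function of $V_{ij}$. By the data processing inequality, the same bound holds for the links, that is,
\[
\sum_{i<j}H(Y_{ij}\mid\mathcal V)-H(Y\mid\mathcal V)\le\varepsilon_Jn^2.
\]
If $i$ and $j$ lie in different groups, then $H(Y_{ij}\mid\mathcal V)=s(Q)$ by Lemma~\ref{lem:entropy}. Hence
\begin{equation}\label{eq:loss}
H(Y)\ge\binom n2s(Q)-\varepsilon_Jn^2-O(n)=H(Q^{(n)})-\varepsilon_Jn^2-o(n^2).
\end{equation}

By \eqref{eq:gibbs} we have $\log Z(n)\ge\E\log w(Y)+H(Y)$. Inserting \eqref{eq:gain} and \eqref{eq:loss}, and using \eqref{eq:gibbs} for $Q^{(n)}$, we obtain
\[
\KL(Q^{(n)}\,\|\,P^{(n)})\ge\binom n2\tilde\tau_L(Q)-\varepsilon_Jn^2-o(n^2).
\]
Let $n\to\infty$ and then $J\to\infty$.
\qed
\end{proof}

We say that a projective family $Q'$ is \emph{dominated} by $Q$ if every finite world with probability zero under $Q$ also has probability zero under $Q'$. We put $c_0=1/22000$; this constant is not optimized.

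\begin{proposition}\label{prop:var}
Let $Q$ be a projective family such that $t_3(Q')\le t_3(Q)$ for every $Q'$ dominated by $Q$. Then
\[
B\cdot\liminf_{L\to\infty}\tilde\tau_L(Q)\ \ge\ c_0\,\sigma_3^2(Q).
\]
\end{proposition}

\begin{proof}
Put $\delta=t_3(Q)-h_3(X\dn[3])$, so that $|\delta|\le B$ and $\E\delta=0$. For almost every value of $U_\emptyset$, the conditional law of $X$ is a projective family dominated by $Q$. Hence $\E[\delta\mid U_\emptyset]\ge0$, and so $\E[\delta\mid U_\emptyset]=0$ almost surely. Fix $L$. Let $\delta_L$ be the conditional mean of $\delta$ given $U_\emptyset$ and the cells of $U_1,U_2,U_3,U_{12},U_{13},U_{23}$. Define
\[
\nu=\E[\delta_L^2\mid U_\emptyset]^{1/2},\qquad
T=\E[\delta\mid U_\emptyset,\ \hat U_1=\hat U_2,\ \hat U_{13}=\hat U_{23}].
\]
We will show that $BT\ge c_0\nu^2$ almost surely. This suffices, since $\E T=\tilde\tau_L(Q)$, and $\E\nu^2\to\sigma_3^2(Q)$ by martingale convergence. From now on, $U_\emptyset$ is fixed at a value for which the conditional law is dominated by $Q$ and $\delta$ has conditional mean zero.

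Let $M\ge9$. Draw a \emph{template}, consisting of independent uniform cells $\kappa_p$ and $\kappa_{pq}=\kappa_{qp}$ for distinct $p,q\in[M]$. Given indices $p_1,p_2,\ldots\in[M]$, generate a world by \eqref{eq:AH} from the following independent variables. The variable $U_i$ is uniform in $\kappa_{p_i}$. The variable $U_{ij}$ is uniform in $\kappa_{p_ip_j}$ if $p_i\ne p_j$, and uniform in $[0,1]$ otherwise. Let $\delta_{pqr}$ be the resulting mean of $\delta$ when $(p_1,p_2,p_3)=(p,q,r)$. It is symmetric in $p,q,r$.

If the indices $p_i$ are iid and uniform on a nonempty set $S\subseteq[M]$, this procedure defines a projective family dominated by $Q$. By assumption, therefore,
\[
F(S):=\sum_{p,q,r\in S}\delta_{pqr}\ge0\qquad\text{for all }S\subseteq[M].
\]
Averaged over the template, $\delta_{pqr}$ has mean $0$ if $p,q,r$ are distinct, and mean $T$ if exactly two of them agree. So for a uniformly random subset $S$,
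\begin{equation}\label{eq:Fupper}
\E F(S)\le\tfrac34M(M-1)T+\tfrac12MB.
\end{equation}

For a fixed template, $F$ is a polynomial of degree at most three in the $M$ signs that encode $S$. The product of the signs at distinct $p,q,r$ has coefficient $\frac68\delta_{pqr}$. Let $W$ be the average of $\delta_{pqr}^2$ over $p<q<r$. Since $F\ge0$, hypercontractivity and Parseval's identity give
\[
\E_SF(S)=\|F\|_1\ge e^{-3}\cdot\tfrac34\binom M3^{1/2}W^{1/2}.
\]
We have $\E W=\nu^2$. Disjoint triples give independent terms, and two random triples intersect with probability at most $9/M$. Hence $\E W^2\le\nu^4+9B^2\nu^2/M$.

If $\nu=0$, then $F\ge0$ and \eqref{eq:Fupper} give $T\ge0$ as $M\to\infty$. Otherwise take $M=\lceil(120B/\nu)^2\rceil$. Then $\E W^2\le2\nu^4$, and H\"older's inequality yields
\[
\E W^{1/2}\ge(\E W)^{3/2}(\E W^2)^{-1/2}\ge\nu/\sqrt2.
\]
As $\binom M3\ge M^3/9$, we get $\E F(S)\ge M^{3/2}\nu/120$. Our choice of $M$ gives $\frac12MB\le M^{3/2}\nu/240$. So \eqref{eq:Fupper} implies $T\ge\nu/(180\sqrt M)$. Finally, $\sqrt M\le121B/\nu$ because $\nu\le B$, and hence $BT\ge c_0\nu^2$.
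\qed
\end{proof}

\section{Domain-Size Generalization}

We can now determine the divergence. Throughout this section the MLN is fixed, and error terms may depend on it. A \emph{limit} of the MLN is a projective family to which some subsequence of $(P^{(N)})$ converges. Put
\[
\Psi(Q)=\tau(Q)+t_2(Q)+s(Q),\qquad\beta=\sup\{\Psi(Q):Q\text{ is optimal}\}.
\]

\begin{theorem}\label{th:main}
For every MLN with $d\le3$,
\begin{equation}\label{eq:Z}
\log Z(n)=\alpha\binom n3+\beta\binom n2+o(n^2),
\end{equation}
and every limit $Q$ of the MLN is optimal and satisfies $\Psi(Q)=\beta$. Moreover, as $n\to\infty$,
\begin{equation}\label{eq:main}
\sup_{m\ge0}\ \left|\binom n2^{-1}D(n,m)-\frac m{n+m}\,\tau\bigl(P^{(n+m)}\bigr)\right|\longrightarrow0.
\end{equation}
\end{theorem}

\begin{proof}
Define
\[
\beta_N=\binom N2^{-1}\Bigl(\log Z(N)-\alpha\binom N3\Bigr),\qquad
\gamma_N=\frac{N-2}3\bigl(t_3(P^{(N)})-\alpha\bigr).
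\]
For optimal $Q$, Proposition~\ref{prop:round} and \eqref{eq:gibbs} give
\begin{equation}\label{eq:lower}
\liminf_N\beta_N\ge\tilde\tau_L(Q)+t_2(Q)+s(Q)\qquad\text{for every }L.
\end{equation}
By Lemma~\ref{lem:approx}, it follows that $\liminf_N\beta_N\ge\beta$.

Next, \eqref{eq:gibbs} with $\mu=P^{(N)}$ and Proposition~\ref{prop:blowup} give
\begin{equation}\label{eq:upper}
\beta_N=\gamma_N+t_2(P^{(N)})+s(P^{(N)})+O(1/N),\qquad\gamma_N\le\tau(P^{(N)})+4B/N.
\end{equation}
The quantities $\tau$, $t_2$ and $s$ are bounded, and $\beta_N$ is bounded below. Thus $\gamma_N$ is bounded. So $t_3(P^{(N)})\to\alpha$, and every limit is optimal.

Let $P^{(N)}\to Q$ along a subsequence. Along it, $t_2(P^{(N)})\to t_2(Q)$. By \eqref{eq:upper} and Lemmas~\ref{lem:entropy} and~\ref{lem:cont}, also $\limsup\gamma_N\le\tau(Q)$ and $\limsup s(P^{(N)})\le s(Q)$. Therefore
\[
\beta\le\liminf\beta_N\le\limsup\beta_N\le\Psi(Q)\le\beta.
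\]
Equality holds throughout, and this forces
\begin{equation}\label{eq:forced}
\gamma_N\to\tau(Q),\qquad s(P^{(N)})\to s(Q)
\end{equation}
along the subsequence. Every subsequence contains a convergent one, so $\beta_N\to\beta$ along the full sequence. This proves \eqref{eq:Z} and the claim about limits.

For \eqref{eq:main}, take any sequence of pairs $(n,m)$ with $n\to\infty$, and put $N=n+m$. Passing to a subsequence, we may assume that $P^{(N)}\to Q$. Then $\mu=P^{(N)}\dn[n]$ also converges to $Q$. Lemma~\ref{lem:entropy} gives $s(\mu)\ge s(P^{(N)})$ and $\limsup s(\mu)\le s(Q)$. With \eqref{eq:forced}, this shows $s(\mu)\to s(Q)$. Since $t_k(\mu)=t_k(P^{(N)})$, equation \eqref{eq:gibbs} yields
\begin{align*}
\binom n2^{-1}D(n,m)&=\beta_n-\frac{n-2}{N-2}\gamma_N-t_2(P^{(N)})-s(\mu)+O(1/n)\\
&=\Psi(Q)-\frac nN\tau(Q)-t_2(Q)-s(Q)+o(1)\\
&=\frac mN\tau(Q)+o(1).
\end{align*}
Finally, $\tau(P^{(N)})\to\tau(Q)$ by Lemma~\ref{lem:cont}.
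\qed
\end{proof}

In particular, $D(n,m)\le(B+o(1))\binom n2$ however large the unobserved domain is. The three-variable term of \eqref{eq:CWM} is $\frac12Bnm(n+m-2)$. Theorem~\ref{th:main} also lets us compare the divergences of two MLNs, which an upper bound cannot do.

\begin{corollary}\label{cor:reg}
Let $d\le3$ and $0\le\lambda<1$. Let $D_\lambda$ be the divergence of the MLN obtained by multiplying the weights of the three-variable formulas by $\lambda$. Then, uniformly in $m$,
\[
D_\lambda(n,m)\le\lambda D(n,m)+o(n^2).
\]
\end{corollary}

\begin{proof}
The twin gap of the new MLN is the function $\lambda\tau$, so the case $\lambda=0$ follows from \eqref{eq:main}. For $\lambda>0$ the two MLNs have the same optimal families. Let $Q$ be a limit of the original MLN and $Q_\lambda$ a limit of the new one. By Theorem~\ref{th:main}, among optimal families $Q$ maximizes $\tau+t_2+s$, and $Q_\lambda$ maximizes $\lambda\tau+t_2+s$. Adding the two resulting inequalities gives $(1-\lambda)(\tau(Q)-\tau(Q_\lambda))\ge0$. Now apply \eqref{eq:main} and Lemma~\ref{lem:cont} along subsequences on which both MLNs converge.
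\qed
\end{proof}

We now turn to the variance.

\begin{theorem}\label{th:variance}
For every MLN with $d\le3$, uniformly in $m$,
\[
B\cdot D(n,m)\ge c_0\,\frac m{n+m}\binom n2\,\sigma_3^2\bigl(P^{(n+m)}\bigr)-o(n^2).
\]
Moreover, the following are equivalent:
\begin{enumerate}
\item[(a)] $\sigma_3(P^{(N)})\to0$;
\item[(b)] $\tau(P^{(N)})\to0$;
\item[(c)] $\sup_mD(n,m)=o(n^2)$;
\item[(d)] $D(\lceil N/2\rceil,\lfloor N/2\rfloor)=o(N^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Q$ be a limit. Since $\beta_N\to\Psi(Q)$, inequality \eqref{eq:lower} shows that $\tilde\tau_L(Q)\le\tau(Q)$ for all $L$. With Lemma~\ref{lem:approx}, we get $\tilde\tau_L(Q)\to\tau(Q)$. In particular, $\sigma_3(Q)=0$ implies $\tau(Q)=0$. As $Q$ is optimal, Proposition~\ref{prop:var} gives $B\tau(Q)\ge c_0\sigma_3^2(Q)$.

Both $\tau$ and $\sigma_3$ converge along convergent subsequences of $(P^{(N)})$. Hence (a) and (b) are equivalent, and $B\tau(P^{(N)})\ge c_0\sigma_3^2(P^{(N)})-o(1)$. The lower bound on $D$ now follows from \eqref{eq:main}. So do the implications from (b) to (c) and from (d) to (b). Clearly (c) implies (d).
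\qed
\end{proof}

For more variables, one direction of Theorem~\ref{th:variance} survives. It needs one more estimate, which follows from a Hoeffding decomposition and is proved in the appendix.

\begin{lemma}\label{lem:fluct}
Let $Q$ be a projective family, and suppose that the largest $k$ with $\sigma_k(Q)>0$ satisfies $k\ge4$. Then there is $c>0$ such that $\KL(Q^{(n)}\,\|\,P^{(n)})\ge cn^{k/2}$ for all large $n$.
\end{lemma}

\begin{theorem}\label{th:general}
Consider an MLN over unary and binary predicates, with any number of variables. If $\sigma_k(P^{(N)})$ does not tend to zero for some $k\ge3$, then there is $c>0$ such that, for all large $n$,
\[
\sup_mD(n,m)\ge c\,n^{\max(2,\,k/2)}.
\]
\end{theorem}

\begin{proof}
Choose a limit $Q$ with $\sigma_k(Q)>0$. We may assume that $k$ is the largest index with this property. Letting $m\to\infty$ along a suitable subsequence gives $\sup_mD(n,m)\ge\KL(Q^{(n)}\,\|\,P^{(n)})$ for every $n$. If $k\ge4$, we apply Lemma~\ref{lem:fluct}.

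Let $k=3$. Suppose that some $Q'$ dominated by $Q$ has $t_3(Q')>t_3(Q)$. For $j\ge4$ the function $h_j$ is almost surely constant under $Q$, so $t_j(Q')=t_j(Q)$. Applying \eqref{eq:gibbs} to both families gives
\[
\KL(Q^{(n)}\,\|\,P^{(n)})\ge\binom n3\bigl(t_3(Q')-t_3(Q)\bigr)-O(n^2).
\]
If there is no such $Q'$, then Proposition~\ref{prop:var} provides an $L$ with $\tilde\tau_L(Q)>0$, and Proposition~\ref{prop:round} completes the proof.
\qed
\end{proof}

Thus the divergence per pair of constants can vanish, uniformly in $m$, only if every weight function of arity at least three is asymptotically constant on the tuples that the MLN generates. In this sense those formulas must behave like hard constraints, whatever the size of their weights.

\section{Examples}

We first evaluate the divergence for some three-variable MLNs. We then show the limits of what can hold with more variables.

\subsection{Three Variables}

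\begin{example}[Transitivity]
Suppose that the three-variable formulas have nonnegative weights, and that on every domain some world satisfies all their groundings. This holds for
\[
R(x,y)\wedge R(y,z)\to R(x,z),
\]
and for any set of definite clauses. The formulas with fewer variables are arbitrary. Then $\log Z(N)\ge\binom N3\max h_3-O(N^2)$. By \eqref{eq:gibbs}, $t_3(P^{(N)})\to\max h_3$, and so $\sigma_3(P^{(N)})\to0$. Theorem~\ref{th:variance} gives $\sup_mD(n,m)=o(n^2)$, however large the weights are.
\end{example}

\begin{example}[A formula that cannot always hold]\label{ex:frust}
Consider the single formula $R(x,y)\leftrightarrow\neg R(x,z)$ with weight $a>0$. In a world on $[N]$, let $p_v$ be the fraction of constants $u\ne v$ with $R(v,u)$. Then
\[
t_3(\omega)=\frac{12a}N\sum_vp_v(1-p_v)+O(1/N).
\]
Hence $\alpha=3a$, attained by independent fair coins. Since $t_3(P^{(N)})\to\alpha$, each $p_v$ tends to $1/2$ in probability. In a triple consisting of two twins and a third element $u$, the groundings with $x=u$ are false. If $p_v\approx1/2$, the two groundings in which $x$ is a given twin contribute about $a$ on average over $u$, for any link between the twins. Thus $\tau(P^{(N)})\to3a-2a=a$, and
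\[
D(n,m)=a\,\frac m{n+m}\binom n2+o(n^2).
\]
\end{example}

\begin{example}[Shrinking all weights can hurt]
Consider the MLN
\begin{align*}
a&\quad A(x)\wedge\bigl(R(x,y)\leftrightarrow\neg R(x,z)\bigr)\\
a/2&\quad\neg A(x)\quad\text{with dummy variables }y,z\\
2a&\quad\neg A(x)\wedge R(x,y)\\
-2a&\quad\neg A(x)\wedge\neg R(x,y).
\end{align*}
Group the atoms by their first argument $v$. These groups are independent. If $A(v)$ holds, the group of $v$ has log-weight $\frac a2(N-1)^2\bigl(1-(2p_v-1)^2\bigr)$. Otherwise it has log-weight $\frac a2(N-1)(N-2)+2a(N-1)(2p_v-1)$. Summing over the atoms $R(v,u)$, the log-odds of $A(v)$ are
\[
(N-1)\bigl(a/2-\log\cosh2a\bigr)+O(\log N).
\]
For $a=1$ the bracket is negative, so $A(v)$ fails with probability tending to one. Then $\sigma_3(P^{(N)})\to0$, and $D(n,m)=o(n^2)$. For $a=1/10$ the bracket is positive. Then $A(v)$ holds with probability tending to one, and $p_v\to1/2$ in probability. As in Example~\ref{ex:frust}, $D(n,m)=\frac1{10}\frac m{n+m}\binom n2+o(n^2)$. So dividing all weights by ten divides $\log\Delta$ by ten, but it raises $D(n,n)$ from $o(n^2)$ to order $n^2$.
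\end{example}

\subsection{More Variables}

\begin{example}[The exponent in Theorem~\ref{th:general}]
For $k=3$ the exponent is optimal by Example~\ref{ex:frust}. Let $k\ge4$ be even. Encode a single unary predicate by signs $x_i$, put $S_n=x_1+\dots+x_n$, and let $\log w=-S_n^k$. Expanding the power and grouping the terms by their sets of indices shows that this is an MLN with $d=k$ and $h_k=-k!\,x_1\cdots x_k$. Since $\log Z(N)\ge-1$, equation \eqref{eq:gibbs} gives $\E S_N^k\le1+N\log2$ under $P^{(N)}$. Therefore $\E[x_1\cdots x_k]=\E(S_N/N)^k+O(1/N)\to0$, and $\sigma_k(P^{(N)})\to k!$.

By Hoeffding's inequality for sampling without replacement \cite{Hoeffding}, the $k$-th moment of $S_n-\frac nNS_N$ under $P^{(N)}$ is $O(n^{k/2})$, uniformly in $N\ge n$. Hence \eqref{eq:gibbs} gives $D(n,N-n)\le n\log2+\E S_n^k=O(n^{k/2})$. The exponent is thus optimal for every even $k$.
\end{example}

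\begin{example}[Vanishing variance does not suffice for $d=4$]
Give weight $1$ to $R(x,y)$ with one dummy variable, and weight $-2$ to $R(x,y)\wedge R(x,z)$ with one dummy variable. Atoms with different first arguments are again independent. Ignoring loops, a constant with out-degree $j$ contributes the log-weight $(N-2)j-2(N-3)j(j-1)$. For $j\ge2$ this is at most $-(N-4)j$, so the probability of $j\ge2$ tends to zero. Hence the probability of $R(1,2)$ tends to zero, and $\sigma_k(P^{(N)})\to0$ for all $k$. As $m\to\infty$, the marginal $P^{(n+m)}\dn[n]$ concentrates on the event that all out-degrees are zero. Under $P^{(n)}$ this event has probability at most $e^{-n(n-2)}$. So $\sup_mD(n,m)\ge n(n-2)$.
\end{example}

\section{Conclusion}

We determined the divergence between the distributions of a three-variable MLN at two domain sizes up to $o(n^2)$. Its quadratic term is the product of the number of observed pairs, the unobserved fraction of the domain, and the twin gap. This term vanishes exactly when the true variance of the three-variable weight function does. The variance principle of \cite{CWM} therefore has a literal version that is both necessary and sufficient, while the range of the weights can be misleading.

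Our error terms come from compactness and carry no rate. In particular, for $m=o(n)$ we learn only that $D(n,m)=o(n^2)$. With four or more variables we have a necessary condition but no formula, and we have not shown that the exponent in Theorem~\ref{th:general} is optimal for odd $k\ge5$.

\section*{Appendix}

\begin{proof}[of Lemma~\ref{lem:entropy}]
A uniformly random $l$-element subset of $[n]$ contains the constants of a given ground atom with probability at least $\binom l2/\binom n2$. Shearer's inequality and exchangeability give $s(\mu)\le s(\mu\dn[l])$. Hence $s(Q^{(n)})$ is nonincreasing and has a limit $s(Q)$. If $\mu_j\to Q$, then $\limsup_js(\mu_j)\le\lim_js(\mu_j\dn[l])=s(Q^{(l)})$ for every $l$, which proves the last claim.

Given $U_\emptyset,U_1,\dots,U_n$, the links of $X\dn[n]$ are independent. Therefore $H(Q^{(n)})\ge\binom n2H(X_{12}\mid U_\emptyset,U_1,U_2)$. Conversely, reveal first the cells $\hat U_\emptyset,\hat U_1,\dots,\hat U_n$, then the types, and then the links. This gives
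\[
H(Q^{(n)})\le(n+1)\log L+O(n)+\binom n2H(X_{12}\mid\hat U_\emptyset,\hat U_1,\hat U_2).
\]
Divide by $\binom n2$ and let $n\to\infty$. Then let $L\to\infty$ and use martingale convergence.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:fluct}]
Let $\ell_{ij}$ be the negative logarithm of the conditional probability, given $U_\emptyset,U_i,U_j$, of the value taken by $X_{ij}$. It has finite moments of all orders, and $\E\ell_{ij}=s(Q)$. Put
\[
G=\log w(X\dn[n])+\sum_{i<j\le n}\ell_{ij}.
\]
Given $U_\emptyset,U_1,\dots,U_n$, the exponential of the last sum is the reciprocal of the probability of the world $X\dn[n]$. Hence $\E e^G\le Z(n)$. By \eqref{eq:gibbs} and Lemma~\ref{lem:entropy},
\[
\KL(Q^{(n)}\,\|\,P^{(n)})\ge\log\E e^{G-\E G}-o(n^2).
\]
For an independent copy $G'$ of $G$, Jensen's inequality gives
\[
\log\bigl(2\,\E e^{G-\E G}\bigr)\ge\E\max(G,G')-\E G=\tfrac12\E|G-G'|\ge\tfrac12\|G-\E G\|_1.
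\]
As $k/2\ge2$, it remains to show that $\|G-\E G\|_1$ has order at least $n^{k/2}$.

We use the Hoeffding decomposition of generalized U-statistics, see \cite{JN}. For $S\subseteq[n]$, let $\mathcal F_S$ be generated by $U_\emptyset$ and the variables $U_i,U_{ij}$ with $i,j\in S$. The terms of $G$ of arity above $k$ are almost surely constant, so
\[
G-\E G=\sum_{1\le|S|\le k}\psi_S.
\]
Here $\psi_S$ is the centred version of $h_{|S|}(X\dn S)$, with $\ell_S$ added if $|S|=2$. It is $\mathcal F_S$-measurable, and $\psi_{[k]}\ne0$. For $I\subseteq S$ with $|S|=j$, define
\[
\psi_{j,I}=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\,\E[\psi_S\mid\mathcal F_{I'}].
\]
By symmetry this depends on $S$ only through $j$, and $\psi_S=\sum_{I\subseteq S}\psi_{j,I}$. Conditioning on $\mathcal F_{I'}$ and then on $\mathcal F_{S'}$ amounts to conditioning on $\mathcal F_{I'\cap S'}$. Hence $\E[\psi_{j,I}\mid\mathcal F_{S'}]=0$ unless $I\subseteq S'$. So a product of such terms has mean zero whenever some element lies in exactly one of their sets $I$.

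With $A_{j,v}=\sum_{|I|=v}\psi_{j,I}$, we have
\[
G-\E G=\sum_{j=1}^k\sum_{v=0}^j\binom{n-v}{j-v}A_{j,v}.
\]
By the observation on products, terms with different $v$ are orthogonal, and $\|A_{j,v}\|_2=\binom nv^{1/2}\|\psi_{j,[v]}\|_2$. Four sets of size $v$ that cover no element exactly once span at most $2v$ elements. So $\|A_{j,v}\|_4=O(n^{v/2})$.

Let $r$ be the maximum of $j-v/2$ over the pairs with $\psi_{j,[v]}\ne0$. Then $r\ge k/2$ and $\|G-\E G\|_4=O(n^r)$. Take a maximizing pair $(j,v)$. Among the terms with this $v$, those with larger $j$ vanish and those with smaller $j$ have norm $O(n^{r-1})$. Thus $\|G-\E G\|_2$ has order $n^r$. H\"older's inequality, in the form $\|\cdot\|_1\ge\|\cdot\|_2^3/\|\cdot\|_4^2$, shows that $\|G-\E G\|_1$ has order $n^r$ as well.
\qed
\end{proof}

\end{document}
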